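# Nonparametric Identification of Input Complementarity under Segmented Input Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utamaru (2026) identifies production functions from three inputs that are independent given productivity, on the ground that they are bought in separate markets. Separate markets, however, make input *prices* independent. I ask what the joint distribution of input *quantities* reveals about technology when prices are unobserved, independent, and otherwise unrestricted. Independent quantities force the technology to be additive in levels, which excludes Cobb–Douglas and translog. With two inputs, the data establish complementarity if and only if quantities are affiliated. With any number of inputs, they establish it if and only if the inputs split into independent singletons and affiliated pairs. Once three affiliated inputs are linked, no pair among them can be shown to be complements, however strongly the pair moves together.

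## 1 Introduction

The comovement of a firm's inputs is used as evidence in two ways. Production economists attribute it to a common productivity term and use it to measure that term. Organizational economists attribute what remains after controls to complementarity. Both typically take the shocks specific to each input to be independent.

Utamaru (2026) builds on the first use. Materials, electricity, and water have different suppliers, so he treats their demands as independent given productivity and state variables. This lets him apply Hu and Schennach (2008) without a law of motion for productivity. He presents the condition as one on market structure, which leaves the form of technology free.

An optimizing firm that obtains cheap materials will normally also buy more electricity. Technology stands between independent prices and observed quantities. This paper asks what the dependence among quantities reveals about that technology when segmentation is all that is known about prices.

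There are three results. First, independence of quantities is a restriction on functional form: revenue must be additive across inputs (Theorem 1). This remains true with monopsony and without concavity (Proposition 1).

Second, with two inputs, every technology consistent with the data is supermodular if and only if quantities are affiliated (Theorem 2). The conclusion holds at every input bundle. It uses no price data, instrument, or parametric assumption.

Third, this inference stops at two inputs (Theorem 3). If three or more affiliated inputs are linked, then for each pair among them there is an observationally equivalent technology in which the pair are substitutes somewhere. Under strict affiliation, the substitution can be placed in any prescribed region.

**Table 1: Relation to earlier results**

| Study | Information on shocks | Conclusion |
|---|---|---|
| Holmström and Milgrom (1994) | Associated | Complementarity implies positive dependence |
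| Arora (1996) | Independent | With three choices, covariances can mislead |
| Fox and Lazzati (2017) | Excluded shifters observed | Interactions among discrete choices are identified |
| Chernozhukov et al. (2021) | Distribution known | The objective is identified |
| This paper | Independent, distribution unknown | Exact conditions for identifying complementarity |

**Related literature.** The correlation test for complementarity is surveyed by Athey and Stern (1998), who stress correlated unobservables. Iaria and Wang (2020) study its use in discrete demand for bundles. Arora (1996) is the closest antecedent of Theorem 3. He observes that indirect effects contaminate pairwise covariances. Conditioning on the other choices cures that problem in the normal–quadratic model (Remark 1). Theorem 3 shows that, nonparametrically, no feature of an affiliated distribution cures it.

The proofs use optimal transport, as do Chernozhukov et al. (2021). The mathematics of Theorem 1 is the known fact that transport between product measures separates (Cuesta-Albertos, Rüschendorf, and Tuero-Díaz 1993). To my knowledge, Theorems 2 and 3 are new. Caffarelli (2000) connects transport to correlation inequalities through the sign of the displacement, whereas I study the sign of cross derivatives.

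Several techniques are borrowed. Passing a shape property through entropic regularization follows Fathi, Gozlan, and Prod'homme (2020); see also Gozlan and Sylvestre (2025). I combine it with Karlin's (1968) composition formula. Separating the scales of coordinates follows Carlier, Galichon, and Santambrogio (2010). The two-price construction was suggested by the duality between submodular indirect utility and gross substitutes (Ausubel and Milgrom 2002), a class that Lehmann, Lehmann, and Nisan (2006) show to be thin.

Section 2 gives the model, the results, and their empirical implications. Section 3 concludes. The longer proofs are in the appendix.

## 2 Model and Identification

### 2.1 Model Setup

Fix productivity $\omega$ and the state variables $(k,l,z)$. All distributions are conditional on them, so productivity dynamics play no role. There are $J\ge2$ flexible inputs, measured in levels. They range over $\mathcal X=I_1\times\dots\times I_J$, where each $I_j\subset(0,\infty)$ is an open interval, possibly unbounded. The firm solves

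$$\max_{x\in\mathcal X}\;R(x)-P\cdot x. \tag{1}$$

Here $R$ is revenue and $P_j>0$ is the effective price of input $j$, including any markdown or wedge.

These are the first-order conditions of Utamaru (2026, Appendix B). There, $R$ is the production function multiplied by marginal cost, which is taken to be determined by the controls. The input-specific shocks are the residuals of the log effective prices.

The econometrician knows the law $\nu$ of the chosen bundle $X$. Both $R$ and the law of $P$ are unknown.

### 2.2 Assumptions for Identification

**Assumption 1 (Optimization).** $R$ is concave, and $X$ solves (1) almost surely.

*Role and economic content.* Ties may be broken in any way. Concavity costs little, since a continuous $R$ must be concave if the chosen bundles are dense in $\mathcal X$.

**Assumption 2 (Segmentation).** $P_1,\dots,P_J$ are mutually independent.

*Role and economic content.* This expresses the idea of separate suppliers. The marginal distributions are unrestricted and may vary with productivity and the state.

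**Assumption 3 (Regularity).** $X$ has density $e^{V}$ on $\mathcal X$, with $V$ twice continuously differentiable.

Under these assumptions $P=\nabla R(X)$ almost surely. The identified set is therefore

$$\mathcal R(\nu)=\{R\text{ concave}:\ \nabla R(X)\text{ has positive, mutually independent coordinates}\}.$$

By McCann's theorem (Appendix A.1), each product distribution of prices corresponds to exactly one element of $\mathcal R(\nu)$, up to a constant. The issue is what these elements have in common.

Inputs $i\neq j$ are *complements under $R$* if

$$R(x+se_i+te_j)-R(x+se_i)-R(x+te_j)+R(x)\ge0 \tag{2}$$

whenever $s,t>0$ and the four points lie in $\mathcal X$. The function $R$ is *supermodular* if this holds for all pairs. A pair are *revealed complements* if they are complements under every $R\in\mathcal R(\nu)$. *Revealed substitutes* are defined by reversing (2).

Subscripts on $V$ denote partial derivatives. The inputs are *affiliated* if $V_{ij}\ge0$ everywhere for all $i\ne j$. The *dependence graph* joins $i$ and $j$ when $V_{ij}\not\equiv0$, and its connected components are called *groups*. Since $V$ is additive across groups, the groups are mutually independent.

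### 2.3 Interpretation of the Conditional Independence Assumption

Split the inputs into a set $A$ and its complement $A^c$. Call $R$ *additive across $A$* if $R(x)=R_A(x_A)+R_{A^c}(x_{A^c})$.

**Theorem 1 (Independence and Additivity).** *Under Assumptions 1–3:*

*(a) If $X_A$ and $X_{A^c}$ are independent, every $R\in\mathcal R(\nu)$ is additive across $A$.*

*(b) If $R$ is additive across $A$ and the solution of (1) is almost surely unique, then $X_A$ and $X_{A^c}$ are independent.*

*Proof.* (a) By McCann's theorem there are concave functions $R_A$ and $R_{A^c}$ whose gradients carry the laws of $X_A$ and $X_{A^c}$ to those of $P_A$ and $P_{A^c}$. Both joint laws are products. Hence the gradient of $R_A+R_{A^c}$ carries $\nu$ to the law of $P$. By uniqueness, $R_A+R_{A^c}$ differs from $R$ by a constant.

(b) The problem separates, so $X_A$ is a function of $P_A$ and $X_{A^c}$ is a function of $P_{A^c}$. ∎

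Three conditionally independent inputs thus require a technology of the form $F_m(M)+F_e(E)+F_w(W)$ at each level of productivity. Cross-price effects cannot cancel so as to leave quantities independent.

No translog technology that uses two inputs is additive. Write $\log R=f(\log x)$ with $f$ quadratic. Additivity requires $f_if_j+f_{ij}\equiv0$. If neither of the affine functions $f_i,f_j$ vanishes identically, their product can be constant only if both are constant. But then $f_{ij}=0$ while $f_if_j\neq0$. Cobb–Douglas is a special case.

Linear prices are not needed for this conclusion.

**Proposition 1 (Arbitrary Supply Schedules).** *Let $X$ satisfy Assumption 3 and maximize $R(x)-\sum_jC_j(x_j,\tau_j)$ over $\mathcal X$. Suppose that $R$ is continuously differentiable, each $C_j$ is differentiable in $x_j$, the shocks $\tau_j$ are independent, and $R(X)$ and each $C_j(X_j,\tau_j)$ are integrable. Let $X'$ be an independent copy of $X$. Then*

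$$\mathbb E\,R(X_A,X'_{A^c})\le \mathbb E\,R(X),$$

*with equality only if $R$ is additive across $A$. In particular, independence of $X_A$ and $X_{A^c}$ implies additivity.*

*Proof.* Let $(X',\tau')$ be an independent copy of $(X,\tau)$. Write $C=\sum_jC_j$, and let $\Pi(\tau)$ be maximal profit. Put $Z=(X_A,X'_{A^c})$ and $\tilde\tau=(\tau_A,\tau'_{A^c})$. Then

$$R(Z)-C(Z,\tilde\tau)\le\Pi(\tilde\tau).$$

The vector $\tilde\tau$ has the law of $\tau$, and $\mathbb E\,C(Z,\tilde\tau)=\mathbb E\,C(X,\tau)$ term by term. Taking expectations gives the inequality.

Under equality, $Z$ is almost surely optimal for $\tilde\tau$. The first-order conditions at $Z$ and at $X$ then give

$$\nabla_AR(X_A,X'_{A^c})=\nabla_AR(X_A,X_{A^c}).$$

The triple $(X_A,X_{A^c},X'_{A^c})$ has full support. By continuity, $\nabla_AR$ does not depend on $x_{A^c}$. ∎

### 2.4 Identification of Complementarity

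Dependence among inputs is therefore the normal case. I now ask whether its sign is informative.

#### 2.4.1 Identification with Two Inputs

**Theorem 2 (Affiliation and Complementarity).** *Let $J=2$. Under Assumptions 1–3, the inputs are revealed complements if and only if $V_{12}\ge0$ everywhere. They are revealed substitutes if and only if $V_{12}\le0$ everywhere.*

Appendix B contains the proof. For a given price distribution, the technology is a limit of solutions to a matrix scaling problem. Each step of the scaling algorithm preserves the signs of the relevant $2\times2$ minors. The sign of $V_{12}$ consequently passes to the technology, whatever the price distribution.

Necessity shows that no weaker notion of positive dependence suffices. In particular, a positive covariance does not.

#### 2.4.2 Observational Equivalence and Limits of Identification

**Theorem 3 (Complete Characterization).** *Let $J\geq 2$. Under Assumptions 1–3:*

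*(a) If $i$ and $j$ are revealed complements, then $V_{ij}\ge0$ everywhere.*

*(b) Suppose the inputs are affiliated. Then $i$ and $j$ are revealed complements if and only if they lie in different groups or form a group by themselves.*

*(c) Every $R\in\mathcal R(\nu)$ is supermodular if and only if the inputs are affiliated and no group has more than two members.*

*(d) Suppose $J\ge3$ and $V_{ab}>0$ everywhere for all $a\neq b$. For every pair $i,j$ and every nonempty open $O\subset\mathcal X$, some $R\in\mathcal R(\nu)$ violates (2) on a rectangle inside $O$.*

*In each case of failure, the alternative technology can be chosen with bounded prices that have smooth densities.*

Appendix C contains the proof. In part (b), inputs in different groups satisfy (2) with equality. So among affiliated inputs, only an isolated pair can be revealed complements with a nonzero interaction.

To see the mechanism, give each of three inputs a cheap and an expensive tariff. Let the two tariffs for input 2 be nearly equal. Compare firms that obtain only input 1 cheaply with firms that obtain only input 3 cheaply. If input 2 is more closely tied to input 3, the second set of firms uses more of input 2. Yet segmentation requires the cheap tariff for input 2 to be equally common in both sets. At intermediate quantities of input 2, its marginal revenue must therefore be lower in the first set. One can cross from the second set to the first by raising input 1 alone, so inputs 1 and 2 are substitutes along that boundary.

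The proof shows that this configuration can be found inside every affiliated distribution with three linked inputs.

**Remark 1 (The normal–quadratic model).** Ignore positivity constraints. Let $R$ be quadratic with Hessian $-H$, and let prices be normal with diagonal covariance $\Sigma$. The precision matrix of $X$ is $K=H\Sigma^{-1}H$, so

$$\Sigma^{-1/2}H\Sigma^{-1/2}=(\Sigma^{-1/2}K\Sigma^{-1/2})^{1/2}.$$

Under affiliation, the matrix in parentheses equals $s(I-N)$ for some $s>0$ and some entrywise nonnegative $N$ with spectral radius below one. The binomial series for $(I-N)^{1/2}$ shows that $H$ has nonpositive off-diagonal entries. In this model, affiliation implies supermodularity for every $J$. By Theorem 3, that conclusion depends on the parametric assumptions as soon as three inputs are linked.

#### 2.4.3 Closing the Identification Gap

Data on the prices of the *other* inputs restore a sign. Let $x_o$ and $P_o$ collect the quantities and prices of inputs $3,\dots,J$. Define

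$$\bar R(x_1,x_2;p)=\sup_{x_o}\{R(x_1,x_2,x_o)-p\cdot x_o\}.$$

**Corollary 1 (Two Unobserved Prices).** *Maintain Assumptions 1–2 and suppose $P_o$ is observed. If the law of $(X_1,X_2)$ given $P_o=p$ satisfies Assumption 3 and is affiliated, then $\bar R(\cdot\,;p)$ is supermodular. Where demand is single-valued, the demand for each of the two inputs is then nonincreasing in the price of the other.*

*Proof.* Given $P_o=p$, the pair $(X_1,X_2)$ solves (1) with the concave objective $\bar R$ and independent prices $P_1,P_2$. Apply Theorem 2. The last claim is monotone comparative statics (Topkis 1998). ∎

With three inputs, one observed tariff can thus sign the cross-price effect between the two inputs whose prices are never seen.

### 2.5 Implications for Empirical Applications

**Size of the dependence.** Let $R\propto\prod_jx_j^{\beta_j}$ with $\beta_j>0$ and $\bar\beta=\sum_j\beta_j<1$. Write $p_j=\log P_j$. Then

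$$\log X_j=\text{const}_j-p_j-\frac{\sum_h\beta_hp_h}{1-\bar\beta}.$$

Take the elasticities $(0.30,0.15,0.10)$ of Utamaru's simulations, and independent log prices with equal variances. Given productivity, the correlations of the log inputs are $0.62$, $0.61$, and $0.54$. His robustness exercise allows one correlated pair, with correlation at most $0.30$.

With lognormal prices, all three partial correlations are positive. Theorem 3(d) therefore applies to this economy.

**Independence given the wrong variable.** Theorem 1 conditions on productivity. Inputs may still be independent given a different latent variable.

**Proposition 2 (An Exact Fit with Zero Elasticities).** *Let price-taking firms have planned log output $r=\omega+\sum_j\beta_j\log X_j$, with $\beta_j>0$ and $\bar\beta<1$. Measured log output is $y=r+\varepsilon$. Among potential firms, let $\omega,p_1,\dots,p_J,\varepsilon$ be independent, with $p_j\ge0$ and $\omega$ exponential with rate $\alpha$. Suppose a firm operates when $r\ge r^*$, where $r^*\ge0$. Then, among operating firms,*

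$$\log X_j=r+\tau_j,\qquad y=r+\varepsilon,$$

*where $\tau_j=\log\beta_j-p_j$, and $r,\tau_1,\dots,\tau_J,\varepsilon$ are mutually independent.*

*Proof.* The first-order conditions give the demand equations and

$$\omega=(1-\bar\beta)r+\sum_j\beta_j(p_j-\log\beta_j).$$

This is positive whenever $r\ge r^*$ and $p\ge0$. Let $G_j$ be the law of $p_j$. Among operating firms, the law of $(r,p)$ is proportional to

$$e^{-\alpha(1-\bar\beta)r}\,\mathbf 1\{r\ge r^*\}\,dr\;\prod_je^{-\alpha\beta_jp_j}G_j(dp_j).$$

This is a product measure, and selection does not involve $\varepsilon$. ∎

Variable profit is $(1-\bar\beta)e^r$, so the operating rule is that of a fixed cost. The calculation is the Pareto invariance familiar from Chaney (2008).

Utamaru's linear model holds exactly in this economy, with planned output in the role of productivity and all flexible elasticities equal to zero. His Appendix J considers a violation of conditional independence that raises the materials elasticity. When exit responds to input prices, a violation can also point the other way.

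## 3 Conclusion

What do segmented input markets allow one to learn from input quantities? Independence reveals an additive technology. Affiliation of an isolated pair reveals complementarity, and nothing weaker does. Affiliation of three or more linked inputs does not reveal complementarity for any pair among them.

Three limits remain. First, the results use the law of inputs at one level of productivity. Output data, or restrictions across productivity levels, can shrink the identified set. Second, the alternatives in Theorem 3 use multimodal price distributions, and their region of substitution may be small. I do not know whether log-concave prices would restore identification. Third, Theorem 3 concerns complementarity in production. With three or more unobserved prices, I leave open when the signs of cross-price effects are identified.

## References

Arora, A. (1996). Testing for complementarities in reduced-form regressions: A note. *Economics Letters* 50.

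Athey, S. and S. Stern (1998). An empirical framework for testing theories about complementarity in organizational design. NBER Working Paper 6600.

Ausubel, L. and P. Milgrom (2002). Ascending auctions with package bidding. *Frontiers of Theoretical Economics* 1.

Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics* 214.

Carlier, G., A. Galichon, and F. Santambrogio (2010). From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM Journal on Mathematical Analysis* 41.

Chaney, T. (2008). Distorted gravity. *American Economic Review* 98.

Chernozhukov, V., A. Galichon, M. Henry, and B. Pass (2021). Identification of hedonic equilibrium and nonseparable simultaneous equations. *Journal of Political Economy* 129.

Cuesta-Albertos, J., L. Rüschendorf, and A. Tuero-Díaz (1993). Optimal coupling of multivariate distributions and stochastic processes. *Journal of Multivariate Analysis* 46.

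Fallat, S., S. Lauritzen, K. Sadeghi, C. Uhler, N. Wermuth, and P. Zwiernik (2017). Total positivity in Markov structures. *Annals of Statistics* 45.

Fathi, M., N. Gozlan, and M. Prod'homme (2020). A proof of the Caffarelli contraction theorem via entropic regularization. *Calculus of Variations and PDE* 59.

Fox, J. and N. Lazzati (2017). A note on identification of discrete choice models for bundles and binary games. *Quantitative Economics* 8.

Gozlan, N. and M. Sylvestre (2025). Global regularity estimates for optimal transport via entropic regularisation. arXiv:2501.11382.

Holmström, B. and P. Milgrom (1994). The firm as an incentive system. *American Economic Review* 84.

Hu, Y. and S. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.

Iaria, A. and A. Wang (2020). Inferring complementarity from correlations rather than structural estimation. CEPR Discussion Paper 14273.

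Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Lehmann, B., D. Lehmann, and N. Nisan (2006). Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior* 55.

McCann, R. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Mathematical Journal* 80.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed row and column sums. *American Mathematical Monthly* 74.

Topkis, D. (1998). *Supermodularity and Complementarity*. Princeton University Press.

Utamaru, R. (2026). Nonparametric identification and estimation of production functions invariant to productivity dynamics. arXiv:2604.04458.

# Appendix

## A Identification Details

It is convenient to work with the convex function $\varphi=-R$, whose gradient is $-P$. A *regular law* is a probability measure with a positive density on an open box $B\subset\mathbb R^d$. The image of $\nu$ under a map $T$ is written $T_\#\nu$.

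### A.1 Cited Results

**McCann (1995, Main Theorem).** If $\nu$ is an absolutely continuous probability measure on $\mathbb R^d$ and $\mu$ is any probability measure, there is a convex $\varphi$ with $(\nabla\varphi)_\#\nu=\mu$. Its gradient is unique $\nu$-almost everywhere. No moments are required.

For regular $\nu$, the function $\varphi$ is finite on $B$ and unique there up to a constant. Denote it by $\varphi[\nu,\mu]$.

**Sinkhorn (1967).** Take a matrix with positive entries and positive target row and column sums with equal totals. Alternately rescaling rows and columns to their targets converges to a positive matrix with those sums. The limit is a diagonal rescaling of the original matrix.

**Rockafellar (1970, Theorems 24.5 and 25.5).** If finite convex functions converge pointwise on an open convex set to a finite limit, their gradients converge almost everywhere.

### A.2 Stability

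**Lemma A.1.** *Let $\nu_n$ and $\nu$ be regular laws on $B$, with $\nu_n\to\nu$ in total variation. Let $\varphi_n$ be finite and convex on $B$, with $(\nabla\varphi_n)_\#\nu_n\to\mu$ weakly. Then, up to additive constants, $\varphi_n\to\varphi[\nu,\mu]$ locally uniformly, and the gradients converge almost everywhere.*

*Proof.* The laws $(\nabla\varphi_n)_\#\nu$ also converge to $\mu$, so they are tight. Let $K$ be a compact set whose closed $3r$-neighborhood lies in $B$. Take $x\in K$ and a nonzero $q\in\partial\varphi_n(x)$. For almost every $y$ within distance $r$ of $x+2rq/|q|$, monotonicity of subgradients gives

$$3r\,|\nabla\varphi_n(y)|\ge\nabla\varphi_n(y)\cdot(y-x)\ge q\cdot(y-x)\ge r|q|.$$

These balls have $\nu$-mass bounded away from zero. Tightness therefore bounds $|q|$, uniformly over $n$ and $x\in K$.

Normalize the functions at one point. By Arzelà–Ascoli, every subsequence has a further subsequence converging locally uniformly to a convex $\varphi$. The gradients converge almost everywhere, so $(\nabla\varphi)_\#\nu=\mu$. Uniqueness identifies the limit. ∎

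Say that a regular law $\nu$ has *property $S_{ij}$* if $-\varphi[\nu,\mu]$ satisfies (2) for every product measure $\mu$.

A violation of (2) is a strict inequality among four function values. By Lemma A.1, it survives when $\mu$ is approximated by product measures with smooth, compactly supported densities. Translating $\mu$ adds only a linear function to $\varphi$, so the support can then be moved into the negative orthant.

Consequently, $i$ and $j$ are revealed complements exactly when $\nu$ has $S_{ij}$. This argument also proves the last sentence of Theorem 3.

### A.3 Inheritance

**Lemma A.2.** *A regular law $\nu$ fails $S_{ij}$ if any of the following laws fails it:*

*(a) its conditional law on an open sub-box $B_0$, in which case $\nu$ fails on a rectangle inside $B_0$;*

*(b) its marginal on a set of coordinates containing $i$ and $j$;*

*(c) its image under an increasing affine change of each coordinate.*

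*Proof.* For (b), set the omitted coordinates of the gradient to zero. For (c), the change of variables rescales each coordinate of the gradient, which preserves independence.

For (a), a sub-box is reached by finitely many cuts. It suffices to treat $B_0=\{x\in B:x_h>c\}$, since the opposite cut is symmetric. Let $\theta=\nu(B_0)$, and let $\nu_0$ be the conditional law. Take a compactly supported product measure $\mu$ for which $-\varphi[\nu_0,\mu]$ violates (2). Define

$$\mu^M=\theta\mu+(1-\theta)\,(\mu\text{ translated by }-Me_h).$$

This is a product measure, because only the $h$th factor changes. Put $\varphi_M=\varphi[\nu,\mu^M]$ and $E_M=\{\nabla\varphi_M\in\operatorname{supp}\mu\}$. For large $M$ we have $\nu(E_M)=\theta$, and hence

$$\nu(E_M\setminus B_0)=\nu(B_0\setminus E_M).$$

Suppose this mass exceeds $\eta>0$ for arbitrarily large $M$. Choose a bounded set $K$ and $\delta>0$ with $\nu(K^c)+\nu\{|x_h-c|\le\delta\}<\eta$. Then there are $x,x'\in K$ such that

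$$x_h<c-\delta,\quad \nabla\varphi_M(x)\in\operatorname{supp}\mu,\qquad x'_h>c+\delta,\quad\nabla\varphi_M(x')\in\operatorname{supp}\mu-Me_h.$$

It follows that

$$(\nabla\varphi_M(x)-\nabla\varphi_M(x'))\cdot(x-x')\le-2\delta M+\operatorname{diam}(\operatorname{supp}\mu)\operatorname{diam}(K).$$

For large $M$ this is negative, contradicting monotonicity.

Therefore $(\nabla\varphi_M)_\#\nu_0\to\mu$. By Lemma A.1, $\varphi_M\to\varphi[\nu_0,\mu]$ on $B_0$, up to constants. For large $M$, the violation occurs on the same rectangle. ∎

### A.4 Two Tariffs for Each of Two Inputs

**Lemma A.3.** *Let $\nu$ have a $C^2$ log density $W$ on an open rectangle $B\subset\mathbb R^2$, with $W_{12}\ge0$ and $W_{12}\not\equiv0$.*

*(a) For every $b\in B$, the masses of the four quadrants at $b$ satisfy $\pi_{++}\pi_{--}>\pi_{+-}\pi_{-+}$.*

*(b) Let $\mu$ be uniform on $\{-1,1\}^2$. Near some $b\in B$,*

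$$\varphi[\nu,\mu](x)=|(x_1-b_1)-(x_2-b_2)|+\text{const}.$$

*If instead $W_{12}\le0$ and $W_{12}\not\equiv0$, the local form is $|(x_1-b_1)+(x_2-b_2)|+\text{const}$.*

*Proof.* (a) Write $\rho=e^W$. The difference of the two products is

$$\int_{x<b<x'}\big[\rho(x_1,x_2)\rho(x_1',x_2')-\rho(x_1,x_2')\rho(x_1',x_2)\big]\,dx\,dx'.$$

The integrand is nonnegative. It is positive when the rectangle spanned by $x$ and $x'$ has an interior point at which $W_{12}>0$. Such pairs form a nonempty open set.

(b) A convex function whose gradient takes finitely many values is the maximum of affine functions with those slopes. Every function on $\{-1,1\}^2$ has the form $\text{const}+b\cdot\sigma+w\sigma_1\sigma_2$. So, with $y=x-b$ and up to a constant,

$$\varphi(x)=\max_\sigma\{\sigma\cdot y-w\sigma_1\sigma_2\}=\max\{|y_1+y_2|-w,\ |y_1-y_2|+w\}.$$

Each of the four gradient values occurs with probability $1/4$.

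Suppose $w\le0$. The gradient $(1,-1)$ can occur only where $y_1\ge0\ge y_2$, and $(-1,1)$ only where $y_1\le0\le y_2$. Hence $b\in B$ and $\pi_{+-},\pi_{-+}\ge1/4$. Then $\pi_{++}\pi_{--}\le1/16\le\pi_{+-}\pi_{-+}$, contradicting (a).

Thus $w>0$. The gradient $(1,1)$ now requires $y_1,y_2\ge w$, and $(-1,-1)$ requires $y_1,y_2\le-w$. Both occur, so $b\in B$. Near $b$, the second term of the maximum is the larger.

The final claim follows by reflecting the second coordinate. ∎

## B Proof of Theorem 2

Reflecting the second coordinate exchanges the two statements. It suffices to prove the first.

*Necessity.* If $V_{12}<0$ at some point, then $V_{12}<0$ on a sub-box. For the conditional law on that sub-box, Lemma A.3 gives a technology with local form $-|y_1+y_2|$. This violates (2). Apply Lemma A.2(a).

*Sufficiency.* Suppose $V_{12}\ge0$. By Lemma A.1, it is enough to treat a product measure $\mu$ with finite support $S=S_1\times S_2$.

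**Step 1: Discretization.** Call a matrix with positive entries *TP* if all its $2\times2$ minors are nonnegative, and *RR* if they are all nonpositive. These properties say that its logarithm is supermodular or submodular, respectively.

Partition each $I_h$ into finitely many intervals and choose a point in each. Move the mass of each cell to its grid point. This gives a law $\nu_n$ on a finite product grid. Choose the partitions so that $\nu_n\to\nu$ weakly. Integrating the affiliation inequality over cells shows that the matrix $\nu_n$ is TP.

**Step 2: Scaling.** Starting from $u=0$, alternate the updates

$$e^{nv(q)}=\sum_xe^{n(x\cdot q-u(x))}\nu_n(x),\qquad e^{nu(x)}=\sum_{q\in S}e^{n(x\cdot q-v(q))}\mu(q). \tag{B.1}$$

Each update multiplies a matrix on the left and right by the kernels $e^{nx_1q_1}$ and $e^{nx_2q_2}$. These kernels are TP. By the Cauchy–Binet formula, the operation preserves both the TP property and the RR property.

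If $u$ is submodular, then $e^{-nu}\nu_n$ is TP, so the updated $v$ is supermodular. If $v$ is supermodular, then $e^{-nv}\mu$ is RR, because $\mu$ is a product. So the updated $u$ is submodular.

By Sinkhorn's theorem, the iterates converge up to additive constants to a solution $(u_n,v_n)$ of (B.1). The limit $v_n$ is supermodular, and

$$\pi_n(x,q)=e^{n(x\cdot q-u_n(x)-v_n(q))}\nu_n(x)\mu(q)$$

has marginals $\nu_n$ and $\mu$.

Extend $u_n$ to $\mathbb R^2$ by the second formula in (B.1). The extension is convex and has Lipschitz constant at most $\max_{q\in S}|q|$. It is submodular by the same Cauchy–Binet argument, applied to an arbitrary $2\times2$ grid.

**Step 3: The limit.** Normalize $u_n$ at one point. Along a subsequence, $u_n\to u$ locally uniformly and $\pi_n\to\pi$ weakly. The function $u$ is convex and submodular, and $\pi$ has marginals $\nu$ and $\mu$.

For every $z\in\mathbb R^2$, (B.1) gives

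$$\sum_{x,q}e^{n[\,u_n(x)+q\cdot(z-x)-u_n(z)\,]}\,\pi_n(x,q)=1.$$

By Markov's inequality, the bracket exceeds $\delta>0$ with $\pi_n$-probability at most $e^{-n\delta}$. Apply the portmanteau theorem to the open sets

$$\{(x,q):|x|<L,\ u(x)+q\cdot(z-x)-u(z)>2\delta\}.$$

Each has $\pi$-mass zero. Letting $z,\delta,L$ range over countable dense sets shows that $q\in\partial u(x)$ for $\pi$-almost every $(x,q)$.

Since $\nu$ has a density, $q=\nabla u(x)$ almost surely. Hence $u=\varphi[\nu,\mu]$ up to a constant, and $R=-u$ is supermodular. ∎

## C Proof of Theorem 3

Work on a bounded open box whose closure lies in $\mathcal X$. If $W$ is the log density left after some coordinates are integrated out, differentiation under the integral gives

$$W_{ab}=\mathbb E[V_{ab}\mid\text{retained coordinates}]+\operatorname{Cov}(V_a,V_b\mid\text{retained coordinates}). \tag{C.1}$$

### C.1 Part (a)

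Suppose $V_{ij}(x^0)<0$. Restrict the law to a small box around $x^0$ and retain only coordinates $i$ and $j$. The covariance in (C.1) tends uniformly to zero as the box shrinks. So $W_{ij}<0$ for a sufficiently small box. By Lemmas A.3 and A.2, $S_{ij}$ fails.

### C.2 Reduction to Three Inputs

Assume now that the inputs are affiliated. Suppose the single coordinate $h$ is integrated out. Let $D$ be the value of $V$ at the upper endpoint of $x_h$ minus its value at the lower endpoint. It is a function of the other coordinates.

Each $V_a$ with $a\ne h$ is nondecreasing in $x_h$. It is nonconstant in $x_h$ exactly where $D_a>0$. Under a positive density, two continuous nondecreasing functions have nonnegative covariance, and the covariance is positive if both are nonconstant. Thus both terms of (C.1) are nonnegative, and

$$\text{the covariance in (C.1) is positive}\iff D_aD_b>0. \tag{C.2}$$

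The next lemma is closely related to the faithfulness results of Fallat et al. (2017).

**Lemma C.1.** *The marginal law is affiliated. Retained inputs that were connected in the dependence graph remain connected.*

*Proof.* By (C.1), affiliation is preserved, as are all edges that do not involve $h$. It remains to connect neighbors $a,b$ of $h$ that lie in different components once $h$ is deleted.

The mixed partials of $D$ across those components vanish. Hence $D_a$ and $D_b$ depend on disjoint sets of coordinates. Each is positive somewhere, because $a$ and $b$ are neighbors of $h$. They are therefore positive at a common point. By (C.2), $ab$ is an edge of the new graph. ∎

Suppose $i$ and $j$ belong to a group that contains a third input $k$. Choose the bounded box large enough to preserve every edge. Integrate out all other inputs, one at a time. The resulting graph on $\{i,j,k\}$ is connected, so $k$ is adjacent to $i$ or to $j$.

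Property $S_{ij}$ is symmetric in $i$ and $j$. We may therefore relabel so that the pair is $(1,2)$ and $23$ is an edge. By Lemma A.2, it suffices to show that this three-dimensional law fails $S_{12}$. Write $V$ for its log density, $I_1\times I_2\times I_3$ for its box, and $W$ for the log density of $(X_1,X_3)$.

**Lemma C.2.** *There is $t\in I_1$ such that $V_{23}(t,\cdot,\cdot)\not\equiv0$ and $W_{13}(t,\cdot)\not\equiv0$.*

*Proof.* The set $U$ of points $t$ with the first property is open and nonempty. Suppose the second property fails throughout $U$. Apply (C.1) and (C.2) with $h=2$. For $t\in U$ they give

$$V_{13}(t,\cdot,\cdot)\equiv0,\qquad D_1(t,\cdot)\,D_3(t,\cdot)\equiv0.$$

The first identity makes $D_1(t,\cdot)$ constant. Since $t\in U$, the function $D_3(t,\cdot)$ is positive somewhere. So $D_1(t,\cdot)\equiv0$, and hence $V_{12}(t,\cdot,\cdot)\equiv0$.

Thus $V_1$ depends only on $x_1$ when $x_1\in U$. On each component interval of $U$, the nonzero function $V_{23}(t,\cdot,\cdot)$ therefore does not vary with $t$. By continuity, an endpoint of that interval lying in $I_1$ would also belong to $U$. Hence $U=I_1$. Input 1 is then isolated in the graph, a contradiction. ∎

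### C.3 Construction of the Alternative Technology

**Step 1: A thin slice.** Take $t$ from Lemma C.2. For small $\delta>0$, let $\nu^\delta$ be the law of

$$\big((X_1-t)/\delta,\ X_2,\ X_3\big)\quad\text{given }|X_1-t|<\delta.$$

Continue to call its coordinates $x_1,x_2,x_3$. By Lemma A.2, it suffices to show that some $\nu^\delta$ fails $S_{12}$.

As $\delta\to0$, its density converges uniformly to that of $\mathrm{Unif}(-1,1)\otimes\lambda$, where $\lambda$ is the law of $(X_2,X_3)$ given $X_1=t$.

**Step 2: Tariffs for inputs 1 and 3.** Let $\psi^\delta(x_1,x_3)$ be the convex function whose gradient carries the $(1,3)$ marginal of $\nu^\delta$ to the uniform law on $\{-1,1\}^2$. Let $\Gamma^\delta_\sigma=\{\nabla\psi^\delta=\sigma\}$.

Since $W_{13}(t,\cdot)\not\equiv0$, Lemma A.3(b) applies. Near some interior point $(b_1,b_3)$,

$$\psi^\delta=|(x_1-b_1)-(x_3-b_3)|+\text{const}. \tag{C.3}$$

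Let $c^\delta(\sigma)$ be the median of $x_2$ under $\nu^\delta$, given $(x_1,x_3)\in\Gamma^\delta_\sigma$. It is unique, because the conditional density is positive on $I_2$.

Let $m$ be the median of $x_3$ under $\lambda$. By Lemma A.1, $\nabla\psi^\delta$ converges almost everywhere to the gradient of $|x_1|+|x_3-m|$ along any sequence $\delta\to0$. The conditional laws of $x_2$ therefore converge in total variation, and their limits have unique medians. Hence

$$c^\delta(1,-1)\to\operatorname{med}_\lambda(x_2\mid x_3<m),\qquad c^\delta(-1,1)\to\operatorname{med}_\lambda(x_2\mid x_3>m).$$

Since $V_{23}(t,\cdot,\cdot)\not\equiv0$, Lemma A.3(a) applies to $\lambda$. It shows that the first limit is strictly smaller than the second. Fix $\delta$ such that

$$c^\delta(1,-1)<c^\delta(-1,1), \tag{C.4}$$

and drop the superscript from $\psi$, $\Gamma$, and $c$.

**Step 3: Nearly equal tariffs for input 2.** For $a>0$, let $\mu_a$ be uniform on $\{-1,1\}\times\{-a,a\}\times\{-1,1\}$. This is a product measure. The function $\varphi_a=\varphi[\nu^\delta,\mu_a]$ has the form

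$$\varphi_a(x)=\max_{\sigma=(\sigma_1,\sigma_3),\ s=\pm1}\{\sigma_1x_1+\sigma_3x_3+asx_2-v_a(\sigma,s)\}.$$

Let $E_{a,\sigma}=\{(\partial_1\varphi_a,\partial_3\varphi_a)=\sigma\}$. Comparing $s=1$ with $s=-1$ shows that, almost everywhere on this set,

$$\partial_2\varphi_a=a\operatorname{sign}\big(x_2-c_a(\sigma)\big),\qquad c_a(\sigma)=\frac{v_a(\sigma,1)-v_a(\sigma,-1)}{2a}.$$

Under $\mu_a$, the two signs are equally likely given $\sigma$. So $c_a(\sigma)$ is a median of $x_2$ given $E_{a,\sigma}$.

Let $a\to0$ along a sequence. By Lemma A.1, $\nabla\varphi_a\to(\partial_1\psi,0,\partial_3\psi)$ almost everywhere. The indicator of $E_{a,\sigma}$ therefore converges almost everywhere to that of $\{(x_1,x_3)\in\Gamma_\sigma\}$. Uniqueness of the limiting median gives $c_a(\sigma)\to c(\sigma)$. Hence

$$a^{-1}\partial_2\varphi_a(x)\to g(x):=\operatorname{sign}\big(x_2-c(\nabla\psi(x_1,x_3))\big)\quad\text{almost everywhere}.$$

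**Step 4: The violation.** Suppose $\nu^\delta$ had $S_{12}$. Fix $\eta>0$. Submodularity of $\varphi_a$ in $(x_1,x_2)$ would give

$$\partial_2\varphi_a(x+\eta e_1)\le\partial_2\varphi_a(x)$$

for almost every $x$ such that both points lie in the box. In the limit, $g(x+\eta e_1)\le g(x)$ almost everywhere.

By (C.3), for small $\eta$ there is a nonempty open set of $(x_1,x_3)$ on which raising $x_1$ by $\eta$ changes $\nabla\psi$ from $(-1,1)$ to $(1,-1)$. By (C.4), the interval $\big(c(1,-1),c(-1,1)\big)$ is nonempty. For $x_2$ in this interval, the same move raises $g$ from $-1$ to $1$. This happens on a set of positive measure, a contradiction.

### C.4 Completion of the Proof

Sections C.2 and C.3 prove necessity in (b).

For sufficiency, the proof of Theorem 1(a) shows that every $R\in\mathcal R(\nu)$ is a sum over groups. Each summand belongs to the identified set for the marginal law of its group. If $i$ and $j$ lie in different groups, (2) holds with equality. If they form a group by themselves, Theorem 2 applies.

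Part (c) follows by applying (a) and (b) to all pairs.

For (d), choose a box $B_0\subset O$. The conditional law on $B_0$ is affiliated and has a complete dependence graph. It fails $S_{ij}$ by (b). Lemma A.2(a) then gives an element of $\mathcal R(\nu)$ that violates (2) on a rectangle inside $B_0$. ∎
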